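\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NSP}{\mathrm{NSP}}

\begin{document}
\title{The Sharp Gap Between the Nullspace Property and Restricted Isometry Under Invertible Linear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frames with small coherence, or with the restricted isometry property (RIP), allow sparse vectors to be recovered from few measurements. Left multiplication by an invertible operator changes both properties. It does not change the nullspace, which decides whether basis pursuit succeeds. We ask: if a frame has a good nullspace, how good is its best equivalent frame? We determine the answer up to absolute constants. Among $m\times M$ frames with the $\ell_2$ nullspace property of order $s$, the worst value of the optimal restricted condition number of order $k\le s$ is of order $\min(km,M)/s$. For the classical $\ell_1$ nullspace property it is $k$ times larger. In both cases the worst optimal minimum frame angle is of order $\sqrt{s/m}$. We also give an exact nullspace condition for a frame to be equivalent to an RIP frame. Finally, we exhibit Gaussian frames with a nullspace of optimal order for which even deleting and rescaling columns cannot restore the RIP or incoherence, unless only $O(m\log^2M)$ columns are kept.
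\end{abstract}

\section{Introduction}
A frame of $M$ vectors in $\R^m$ is an $m\times M$ matrix $\Phi$ of rank $m$. In compressed sensing one recovers a sparse vector $x$ from $\Phi x$. Recovery is usually guaranteed through small coherence or through the restricted isometry property (RIP) \cite{FR}. The success of basis pursuit (BP), however, depends only on $\ker\Phi$. It is characterized by the nullspace property (NSP), and the best form of its Euclidean error bound is characterized by an $\ell_2$ version of the NSP \cite{CDD,KT}.

The frames $\Phi$ and $G\Phi$, with $G$ invertible, are called equivalent. They have the same nullspace, but their coherence and RIP constants can be very different \cite{Zhang,SSJ}. Many methods optimize such an operator in order to reduce coherence \cite{Elad,DS,Li}. Sasmal, Theeda, Jampana and Sastry \cite{STJS} gave a sufficient condition, by semidefinite duality, for some $G$ to reduce the coherence strictly. Their condition does not measure the size of the reduction.

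Matrices with the NSP but without the RIP are well known \cite{RWY,DLR}. Showing that \emph{no equivalent matrix} has the RIP is a different problem. Cahill, Chen and Wang \cite{CCW} proved that this can happen, using an error bound for BP that every frame equivalent to an RIP frame must satisfy. They asked for a direct description of the nullspaces of RIP matrices, and whether an RIP matrix can be built from a sufficiently good nullspace. The natural candidate for such a description is the $\ell_2$ NSP, which is implied by the RIP and, in a robust form, characterizes stable recovery \cite{CM}. To our knowledge, it was not known whether this candidate suffices, or how large the gap can be. Changes of basis on the signal side, studied in \cite{KKMR}, alter the nullspace and are a different operation.

In this work we ask how much the nullspace guarantees about the best equivalent frame. Our contributions are the following.
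\begin{itemize}
\item We find the worst-case restricted condition number after optimal preconditioning, up to absolute constants, under both nullspace properties (Theorem~\ref{main}). The gap is polynomial even for frames with the optimal number of rows. The worst-case minimum frame angle follows (Corollary~\ref{angle}).
\item We characterize the nullspaces of RIP frames exactly, by a matrix-valued NSP (Theorem~\ref{criterion}). The $\ell_2$ NSP is its one-column case.
\item We show that the gap can persist in \emph{every} large subframe of a single frame (Theorem~\ref{hered}).
\end{itemize}

\section{Basics of Frame Theory}
Throughout, $M>m$, the columns of $\Phi$ are $\phi_1,\dots,\phi_M$, and $K=\ker\Phi$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$, with or without subscripts, denote positive absolute constants.

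\subsection{Coherence and restricted isometry}
The coherence $\mu(\Phi)$ is the maximum of $|\phi_i^T\phi_j|/(\|\phi_i\|\|\phi_j\|)$ over $i\ne j$. The best minimum frame angle is $\theta^*(\Phi)=\sup_G\arccos\mu(G\Phi)$.

The restricted condition number $\kappa_k(\Phi)\in[1,\infty]$ is the ratio of the maximum to the minimum of $\|\Phi x\|^2$ over $k$-sparse unit vectors. A multiple of $\Phi$ has the RIP of order $k$ with constant $\delta$ exactly when $\kappa_k(\Phi)\le(1+\delta)/(1-\delta)$. Put
\[
\kappa_k^*(\Phi)=\inf_G\kappa_k(G\Phi),\qquad
\kappa_k^\#(\Phi)=\inf_{G,D}\kappa_k(G\Phi D),
\]
where $G$ is invertible and $D$ is invertible and diagonal. Thus $\kappa_k^\#\le\kappa_k^*$. If $\kappa>\kappa_k^\#(\Phi)$, there are an invertible $G$ and weights $\omega_i>0$ such that
\begin{equation}\label{weights}
\sum_i\omega_ix_i^2\le\|G\Phi x\|^2\le\kappa\sum_i\omega_ix_i^2
\end{equation}
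for all $k$-sparse $x$.

With unit columns, $\kappa_2=(1+\mu)/(1-\mu)$. No other scaling gives a smaller value, because the vectors with entries $(1/\|\phi_i\|,\pm1/\|\phi_j\|)$ in positions $i,j$ have equal norms. Hence
\begin{equation}\label{cot}
\kappa_2^\#(\Phi)=\cot^2\bigl(\theta^*(\Phi)/2\bigr).
\end{equation}

\subsection{Nullspace properties}
For an integer $s\ge1$ we consider the following conditions, required for all $v\in K$:
\begin{align*}
\NSP_1(s):&\quad\|v_T\|_1\le\tfrac13\|v\|_1\ \text{ whenever }|T|\le s,\\
\NSP_2(s):&\quad\|v\|\le\frac{\|v\|_1}{3\sqrt s}.
\end{align*}
The second implies the first. Under $\NSP_1(s)$, the triangle inequality gives
\begin{equation}\label{bp}
\|x\|_1\le\|z\|_1\quad\text{if $x$ is $s$-sparse and }x-z\in K.
\end{equation}
Also, every nonzero $v\in K$ then has at least $3s$ nonzero entries. So $3s\le m+1$, and in particular $2s\le m$. In fact $\NSP_1(s)$ forces $m\ge cs\log(eM/m)$ \cite[Ch.~10]{FR}.

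We use the following known results.
\begin{theorem}\label{known}\leavevmode
\begin{enumerate}[(a)]
\item (Kashin \cite{Kashin}.) For each $j$ there is an orthogonal $j\times j$ matrix $U$ with $\|u\|_1+\|Uu\|_1\ge c_0\sqrt j\,\|u\|$ for all $u$.
\item (Garnaev--Gluskin \cite{GG}.) For $1\le n<M$ there is a subspace of $\R^M$ of codimension at most $n$ on which $\|v\|\le C\sqrt{\log(eM/n)/n}\,\|v\|_1$.
\item (Raskutti--Wainwright--Yu \cite{RWY}.) Let $\Phi$ have $m$ independent $N(0,\Sigma)$ rows, and let $\rho^2=\max_i\Sigma_{ii}$. With probability at least $1-Ce^{-cm}$, all $v$ satisfy
\[
\frac{\|\Phi v\|}{\sqrt m}\ge\frac14\|\Sigma^{1/2}v\|-9\rho\sqrt{\frac{\log M}{m}}\,\|v\|_1 .
\]
\item (See \cite{DaSz}.) Let $Z$ be a standard Gaussian $m\times N$ matrix, $N\ge m$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt m+t$ of $\sqrt N$. A $1$-Lipschitz function of $Z$, for the Frobenius norm, exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$.
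\end{enumerate}
\end{theorem}

\section{Main Results}
\begin{theorem}\label{main}
Let $2\le k\le s$ and put $\Lambda=\min(km,M)/s$.
\begin{enumerate}[(i)]
\item Every $m\times M$ frame with $\NSP_2(s)$ satisfies $\kappa_k^*\le4\Lambda$.
\item Every $m\times M$ frame with $\NSP_1(s)$ satisfies $\kappa_k^*\le45k\Lambda$.
\end{enumerate}
Suppose in addition that $M\ge2m$ and $m\ge C_0s\log(eM/m)$. Then:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item Some $m\times M$ frame with $\NSP_2(s)$ has $\kappa_k^*\ge\kappa_k^\#\ge c\Lambda$.
\item Some $m\times M$ frame with $\NSP_1(s)$ has $\kappa_k^*\ge ck\Lambda$.
\end{enumerate}
\end{theorem}

The lower bound imposed on $m$ is necessary, up to its constant, for either NSP to hold at all. Table~\ref{tab} shows the case $k=s$ with the optimal number of rows. In that case the $\ell_2$ NSP guarantees a bounded $\kappa_k^*$ only when $k$ is bounded or proportional to $M$.

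\begin{table}[h]
\caption{Worst-case orders for $k=s$ and $m\asymp k\log(eM/k)$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|}\hline
Hypothesis & $\kappa_k^*$ & $\theta^*$\\ \hline
$\NSP_2(k)$ & $\min(m,M/k)$ & $(\log(eM/k))^{-1/2}$\\ \hline
$\NSP_1(k)$ & $\min(km,M)$ & $(\log(eM/k))^{-1/2}$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
\emph{Step 1: an operator for the upper bounds.} We use a regularized form of the classical weights of John and of Kiefer and Wolfowitz \cite{John,KW}. Put $F=\sum_iw_i\phi_i\phi_i^T$, and choose $w$ to maximize
\[
\log\det F-\sum_iw_i\quad\text{subject to }w_i\ge m/M\ \text{ for all }i.
\]
The maximum is attained, since the objective tends to $-\infty$ as $\|w\|\to\infty$.

Let $\tau_i=\phi_i^TF^{-1}\phi_i$. Optimality gives $\tau_i\le1$, with equality when $w_i>m/M$. We also have $w_i\tau_i\le1$ and $\sum_iw_i\tau_i=m$. Hence $w_i\le1$ and $\sum_iw_i\le2m$.

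Put $\Psi=F^{-1/2}\Phi$ and $W=\mathrm{diag}(w)$, so that $\Psi W\Psi^T=I$. The columns of $\Psi$ have norm at most $1$, and $\|\Psi\|^2\le M/m$. Therefore every $k$-sparse $x$ satisfies
\begin{equation}\label{up}
\|\Psi x\|^2\le\min(k,M/m)\,\|x\|^2 .
\end{equation}
For any $x$, the vector $z=W\Psi^T\Psi x$ satisfies $\Psi z=\Psi x$ and $\sum_iz_i^2/w_i=\|\Psi x\|^2$. Thus
\begin{equation}\label{lift}
x-z\in K,\quad\|z\|\le\|\Psi x\|,\quad\|z\|_1\le\sqrt{2m}\,\|\Psi x\| .
\end{equation}

\emph{Step 2: proof of (i).} Let $x$ be $k$-sparse. By (\ref{lift}) and $\NSP_2(s)$,
\begin{align*}
\|x\|&\le\|z\|+\frac{\|x\|_1+\|z\|_1}{3\sqrt s}\\
&\le\tfrac13\|x\|+\Bigl(1+\tfrac13\sqrt{2m/s}\Bigr)\|\Psi x\| .
\end{align*}
Since $m\ge2s$, the last bracket is at most $\frac43\sqrt{m/s}$. So $\|x\|^2\le(4m/s)\|\Psi x\|^2$. Together with (\ref{up}), this proves (i).

\emph{Step 3: proof of (ii).} Now $\Psi$ may send some sparse vectors to very short vectors. We show that all of these are concentrated on one small set of coordinates, and we add measurements that read this set.

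By (\ref{bp}) and (\ref{lift}), every $s$-sparse $x$ satisfies
\begin{equation}\label{l1}
\|x\|_1\le\sqrt{2m}\,\|\Psi x\| .
\end{equation}
Put $n=\lfloor s/k\rfloor$ and $\eta^2=n/(18m)$. Start from $J_0=\emptyset$. For as long as possible, choose a $k$-sparse unit vector $x^l$ with
\[
\|\Psi x^l\|<\eta\quad\text{and}\quad\|x^l_{J_{l-1}^c}\|_1\ge\tfrac13,
\]
and set $J_l=J_{l-1}\cup\operatorname{supp}x^l$.

Suppose that $n$ choices can be made. Let $x=\sum_{l\le n}\varepsilon_lx^l$, with independent random signs $\varepsilon_l$. This vector is $s$-sparse. For each $i$ we have $\mathbb E|x_i|\ge\max_l|x_i^l|$. Summing over the disjoint sets $J_l\setminus J_{l-1}$ gives $\mathbb E\|x\|_1\ge n/3$. But $\mathbb E\|\Psi x\|<\eta\sqrt n$, and $\sqrt{2m}\,\eta\sqrt n=n/3$. This contradicts (\ref{l1}).

The process therefore stops at a set $J$ with $|J|\le s$. Every $k$-sparse unit vector $x$ satisfies
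\begin{equation}\label{alt}
\|\Psi x\|\ge\eta\quad\text{or}\quad\|x_{J^c}\|_1<\tfrac13 .
\end{equation}

Fix $\sigma\in\{\pm1\}^J$. By (\ref{bp}), the functional $x+v\mapsto\sigma^Tx$ is well defined on $\R^J+K$, and it has norm at most $1$ for the $\ell_1$ norm. By the Hahn--Banach theorem there is $y^\sigma\in K^\perp$ with $y_J^\sigma=\sigma$ and $\|y^\sigma\|_\infty\le1$. Write $y^\sigma=\Phi^Tp^\sigma$. Taking $\sigma$ uniformly at random, define
\[
G=\bigl(F^{-1}+9\eta^2\,\mathbb E\,p^\sigma(p^\sigma)^T\bigr)^{1/2}.
\]
Then $\|G\Phi x\|^2=\|\Psi x\|^2+9\eta^2\,\mathbb E\langle y^\sigma,x\rangle^2$.

In the second case of (\ref{alt}) we have $\|x_J\|\ge2/3$, so
\[
\bigl(\mathbb E\langle y^\sigma,x\rangle^2\bigr)^{1/2}\ge\|x_J\|-\|x_{J^c}\|_1\ge\tfrac13 .
\]
In both cases, therefore, $\|G\Phi x\|^2\ge\eta^2\ge s/(36km)$.

In the other direction, $\langle y^\sigma,x\rangle^2\le k$ and $9\eta^2k\le s/(2m)\le1/4$. By (\ref{up}), $\|G\Phi x\|^2\le\frac54\min(k,M/m)$. This proves (ii).

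\emph{Step 4: completing a small nullspace.} Assume from now on the hypotheses of (iii) and (iv), with $C_0$ large. Let $E$ be spanned by the indicator vectors of disjoint subsets of $\{1,\dots,M\}$. Let $K_0\subset E$ be a subspace with
\[
\dim K_0\le m\quad\text{and}\quad\dim E-\dim K_0\le m/2 .
\]
We claim that if all $v\in K_0$ satisfy
\begin{equation}\label{nine2}
\|v\|\le\frac{\|v\|_1}{9\sqrt s},
\end{equation}
then some $m\times M$ frame with $\NSP_2(s)$ has $K\supset K_0$. Likewise, if all $v\in K_0$ satisfy
\begin{equation}\label{nine1}
\|v_T\|_1\le\tfrac19\|v\|_1\quad\text{for }|T|\le s,
\end{equation}
then some $m\times M$ frame with $\NSP_1(s)$ has $K\supset K_0$.

Indeed, Theorem~\ref{known}(b) gives a subspace $L$ of codimension at most $m/2$ on which (\ref{nine2}), and hence (\ref{nine1}), holds. We have
\[
\dim(L\cap E^\perp)\ge M-m-\dim K_0\ge0 .
\]
Choose $K_1\subset L\cap E^\perp$ of dimension exactly $M-m-\dim K_0$, and let $\Phi$ be a frame with nullspace $K_0\oplus K_1$.

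The orthogonal projection onto $E$ averages over each of the disjoint sets, so it does not increase $\ell_1$ norms. Thus, if $v=v_0+v_1$ with $v_i\in K_i$, then $\|v_0\|_1\le\|v\|_1$ and $\|v_1\|_1\le2\|v\|_1$. Adding the estimates for $v_0$ and $v_1$ proves the claim.

\emph{Step 5: proof of (iii).} Put
\[
j=\lfloor m/4\rfloor,\qquad r=2\bigl\lfloor\tfrac12\min(k,M/m)\bigr\rfloor .
\]
Then $2\le r\le k$ and $\min(km,M)/16\le rj\le M$.

Choose $j$ disjoint groups of $r$ coordinates, and split each group into two equal halves. Let $E$ be spanned by the indicators of the $2j$ halves. Define $M\times j$ matrices $A$ and $B$ whose $g$th columns are supported on group $g$. The column of $A$ equals $r^{-1/2}$ on both halves. The column of $B$ equals $r^{-1/2}$ on the first half and $-r^{-1/2}$ on the second.

With $U$ from Theorem~\ref{known}(a), set
\[
K_0=\{Bu-\epsilon AUu:u\in\R^j\},\qquad\epsilon=\frac{26}{c_0}\sqrt{\frac{s}{rj}} .
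\]
For large $C_0$ we have $\epsilon\le1$. The vector $v=Bu-\epsilon AUu$ satisfies $\|v\|\le\sqrt2\|u\|$ and
\begin{align*}
\|v\|_1&=\sqrt r\sum_g\max\bigl(|u_g|,\epsilon|(Uu)_g|\bigr)\\
&\ge\frac{\epsilon\sqrt r}{2}\bigl(\|u\|_1+\|Uu\|_1\bigr)\ge13\sqrt s\,\|u\| .
\end{align*}
So (\ref{nine2}) holds. Step 4 gives a frame with $\NSP_2(s)$ such that $\Phi B=\epsilon\,\Phi AU$.

Suppose that (\ref{weights}) holds for this frame. The columns of $A$ and $B$ are $k$-sparse, and $|A_{ig}|=|B_{ig}|$. With $\Omega=\sum_{i,g}\omega_iA_{ig}^2>0$ we get
\[
\Omega\le\|G\Phi B\|_F^2=\epsilon^2\|G\Phi A\|_F^2\le\epsilon^2\kappa\,\Omega .
\]
Hence $\kappa\ge\epsilon^{-2}\ge c\Lambda$, which proves (iii).

\emph{Step 6: proof of (iv).} Put
\[
j=\bigl\lfloor\min(m/4,M/(2k))\bigr\rfloor,\qquad r=k-1 .
\]
Then $rj\ge\min(km,M)/16$ and $j(2r+1)\le M$.

Choose $j$ single coordinates and two families of $j$ groups of $r$ coordinates, all disjoint. Let $E$ be spanned by their $3j$ indicators. Let the columns of $Z$ be the indicators of the single coordinates. Let the columns of $A_1$ and $A_2$ be $1/r$ times the indicators of the groups in the first and second family. Set
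\begin{gather*}
K_0=\{Zu-17A_1u-\beta A_2Uu:u\in\R^j\},\\
\beta=\frac{612}{c_0}\sqrt{\frac{s}{rj}} .
\end{gather*}
For large $C_0$ we have $\beta\le17$. The vector $v\in K_0$ given by $u$ satisfies
\[
\|v\|_1=18\|u\|_1+\beta\|Uu\|_1\ge c_0\beta\sqrt j\,\|u\|=612\sqrt{s/r}\,\|u\| .
\]
For $|T|\le s$, the Cauchy--Schwarz inequality on the grouped coordinates gives
\[
\|v_T\|_1\le\|u\|_1+(17+\beta)\sqrt{s/r}\,\|u\|\le\bigl(\tfrac1{18}+\tfrac1{18}\bigr)\|v\|_1 .
\]
So (\ref{nine1}) holds. Step 4 gives a frame with $\NSP_1(s)$ such that $\Phi B=\beta\,\Phi A_2U$, where $B=Z-17A_1$.

The columns of $B$ and $A_2$ are $k$-sparse. If (\ref{weights}) holds with all $\omega_i=1$, then
\[
j\le\|B\|_F^2\le\|G\Phi B\|_F^2=\beta^2\|G\Phi A_2\|_F^2\le\kappa\beta^2j/r .
\]
Hence $\kappa\ge r/\beta^2\ge ck\Lambda$, which proves (iv).
\end{proof}

The operator in (i) comes from one concave maximization and does not depend on $k$ or $s$. By (iii), no other way of choosing the operator has a better worst-case order. The next corollary treats the frame angle.

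\begin{corollary}\label{angle}
Let $s\ge2$. Every frame with $\NSP_1(s)$ satisfies $\theta^*\ge\sqrt{s/(180m)}$. If $M\ge2m$ and $m\ge C_0s\log(eM/m)$, some frame with $\NSP_2(s)$ satisfies $\theta^*\le C\sqrt{s/m}$.
\end{corollary}
\begin{proof}
Apply (ii) and (iii) with $k=2$, and use (\ref{cot}). Note that $\theta/2\le\tan(\theta/2)\le\theta$ on $[0,\pi/2]$.
\end{proof}

Thus there are frames with the optimal number of rows for which every equivalent frame has coherence at least $1-C/\log(eM/m)$.

The obstructions in Steps 5 and 6 involve many nullspace vectors at once. The next theorem shows that obstructions of this form are the only ones, which gives the description sought in \cite{CCW}. Its proof adapts the classical criterion for factorization through a Hilbert space \cite[Ch.~2]{Pisier}.

\begin{theorem}\label{criterion}
Let $\kappa\ge1$. Then $\kappa_k^*(\Phi)\le\kappa$ if and only if
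\begin{equation}\label{mnsp}
\|B\|_F^2\le\kappa\|A\|_F^2
\end{equation}
whenever $A$ and $B$ have $k$-sparse columns and, for some matrix $U$ with $\|U\|\le1$, every column of $B-AU$ lies in $K$.
\end{theorem}
\begin{proof}
If (\ref{weights}) holds with $\omega_i=1$ and constant $\kappa'$, then
\[
\|B\|_F^2\le\|G\Phi B\|_F^2=\|G\Phi AU\|_F^2\le\kappa'\|A\|_F^2 .
\]
This proves necessity.

For sufficiency, fix $\kappa'>\kappa$. Let $\mathcal C$ be the convex hull of the matrices $xx^T$ over $k$-sparse unit vectors $x$. Consider the compact convex set
\[
\mathcal D=\{\Phi(\kappa'P-Q)\Phi^T:P,Q\in\mathcal C\}.
\]
Suppose that $\mathcal D$ contains a negative semidefinite matrix. Write $\kappa'P=BB^T$ and $Q=AA^T$, where $A$ and $B$ have $k$-sparse columns. Then $\Phi B(\Phi B)^T\preceq\Phi A(\Phi A)^T$. Hence $\Phi B=\Phi AU$ for the contraction $U=(\Phi A)^\dagger\Phi B$. Since $\|B\|_F^2=\kappa'$ and $\|A\|_F^2=1$, this contradicts (\ref{mnsp}).

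So $\mathcal D$ can be strictly separated from the negative semidefinite cone. This gives $X\succeq0$ with $\operatorname{tr}(XY)>0$ for all $Y\in\mathcal D$. By compactness we may add a small multiple of $I$ and assume $X\succ0$. For $G=X^{1/2}$ and all $k$-sparse unit vectors $x,y$, we get $\|G\Phi y\|^2<\kappa'\|G\Phi x\|^2$. Hence $\kappa_k^*\le\kappa'$.
\end{proof}

When $B$ has one column, (\ref{mnsp}) is the $\ell_2$ NSP up to constants. In one direction, suppose that $b-Au\in K$ with $\|u\|\le1$. Then $\|Au\|\le\|A\|_F$ and $\|Au\|_1\le\sqrt k\|A\|_F$, so $\NSP_2(k)$ gives $\|b\|\le2\|A\|_F$. In the other direction, the usual splitting of $v\in K$ into blocks of $k$ entries of decreasing size turns (\ref{mnsp}) into $\|v\|\le(1+\sqrt\kappa)\|v\|_1/\sqrt k$. Theorem~\ref{main} therefore measures the distance between the vector and matrix forms of the condition.

\section{Observations on Gaussian Frames}
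The frames in Theorem~\ref{main} were built around particular groups of columns. One might hope that discarding columns would always leave a large subframe that is equivalent to an RIP frame. We show that this fails for a Gaussian frame with logarithmically correlated columns.

Let $d=\lceil\log_2M\rceil$, and identify $1,\dots,M$ with the first $M$ leaves of the complete binary tree of depth $d$. Attach an independent vector $h_a\sim N(0,I_m)$ to each node $a$, and put
\begin{equation}\label{tree}
\phi_i=h_i+d^{-1/2}\sum_{a\text{ a proper ancestor of }i}h_a .
\end{equation}
Write $\Phi_S$ for the submatrix with columns in $S$.

\begin{theorem}\label{hered}
With probability at least $1-Ce^{-cm}$, the frame (\ref{tree}) has the following properties.
\begin{enumerate}[(i)]
\item It satisfies $\NSP_2(s)$ for all $s\le cm/\log M$.
\item For every $k\ge2$ and every nonempty $S\subset\{1,\dots,M\}$,
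\[
\kappa_k^\#(\Phi_S)\ge\frac{c\,\min(k,|S|/m)}{\log^2M}.
\]
\end{enumerate}
\end{theorem}

For $k\le cm/\log M$ and $|S|>m$, the bound in (ii) is within a factor $C\log^3M$ of the upper bound in Theorem~\ref{main}(i). So all subframes are nearly extremal at the same time.

\begin{proof}
Write $\Phi=\Gamma R$, where $\Gamma$ has columns $h_a$ and $R$ holds the coefficients in (\ref{tree}). The rows of $\Phi$ are independent with covariance $\Sigma=R^TR$. We have $\Sigma\succeq I$ and $\Sigma_{ii}=2$. Part (i) follows from Theorem~\ref{known}(c). For (ii) we may assume that $m$ is large. Put $N=16m$.

\emph{Step 1: a uniform singular value estimate.} Let $\mathcal Y_r$ be the set of $M\times N$ matrices of rank $N$ with entries in $\{0,\pm1\}$ and $r$-sparse columns. Then $|\mathcal Y_r|\le(2M+1)^{rN}$. For $Y\in\mathcal Y_r$ we can write
\begin{equation}\label{polar}
\Phi Y=\Gamma_Y\,(Y^T\Sigma Y)^{1/2},
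\end{equation}
where $\Gamma_Y$ is a standard Gaussian $m\times N$ matrix.

Let $f(Z)^2$ be the sum of the squared distances of the singular values of $Z$ from $[2\sqrt m,6\sqrt m]$. By Mirsky's inequality, $f$ is $1$-Lipschitz for the Frobenius norm. By Theorem~\ref{known}(d), $f(\Gamma_Y)$ has median $0$, and
\[
\Pr\bigl\{f(\Gamma_Y)^2>4rN\log(2M+1)\bigr\}\le(2M+1)^{-2rN}.
\]
Each singular value outside $[\sqrt m,7\sqrt m]$ contributes at least $m$ to $f^2$. A union bound now shows that, with probability at least $1-e^{-m}$, the following holds.

\smallskip
\noindent$(*)$ For all $r\ge1$ and $Y\in\mathcal Y_r$, at most $64r\log(2M+1)$ singular values of $\Gamma_Y$ lie outside $[\sqrt m,7\sqrt m]$.
\smallskip

We assume $(*)$. The rest of the proof is deterministic.

\emph{Step 2: splitting the subframe.} Fix $S$ and $k$, and put
\[
r=\bigl\lfloor c_1\min(k,|S|/m)/\log M\bigr\rfloor
\]
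for a small constant $c_1$. If $r<2$, the claimed bound is at most $1$ for small $c$. So assume $r\ge2$, which implies $r\le k$ and $|S|\ge4N$. We may also assume $k\le m$, since otherwise $\kappa_k^\#(\Phi_S)=\infty$.

Suppose that (\ref{weights}) holds for all $k$-sparse vectors supported in $S$. We will show that $\kappa\ge r/(294d)$, which proves (ii).

Let $S_2$ consist of $2N$ indices with the largest weights, and let $S_1=S\setminus S_2$. After scaling $G$ and the weights together, we have $\omega_i\le1$ on $S_1$ and $\omega_i\ge1$ on $S_2$.

\emph{Step 3: sums with long images.} Call a node heavy if its subtree contains at least $r$ leaves of $S_1$. Let $a_1,\dots,a_p$ be the heavy nodes with no heavy child. They are internal nodes, and their subtrees are disjoint.

Every heavy node lies on the path from the root to some $a_g$, so there are at most $pd$ heavy nodes. Every leaf of $S_1$ lies in the subtree of a non-heavy child of a heavy node. Hence $|S|/2\le|S_1|\le2pdr$. For small $c_1$ this gives $p\ge N$.

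For each $g\le N$, choose $r$ leaves of $S_1$ below $a_g$, and let their indicator be the $g$th column of $Y_1\in\mathcal Y_r$. Row $a_g$ of $RY_1$ equals $rd^{-1/2}e_g^T$. Therefore
\begin{equation}\label{long}
Y_1^T\Sigma Y_1\succeq(r^2/d)\,I .
\end{equation}

\emph{Step 4: differences with short images.} List $S_2$ as $i_1<\dots<i_{2N}$. Let the $l$th column of $Y_2\in\mathcal Y_2$ be $e_{i_{2l-1}}-e_{i_{2l}}$. The rows of $RY_2$ indexed by leaves form a matrix of norm $\sqrt2$.

Consider the rows indexed by internal nodes. Their nonzero entries are $\pm d^{-1/2}$, and each column has at most $2d$ of them. The leaves below a node form an interval, and an interval separates at most two of our consecutive pairs. So each of these rows has at most two nonzero entries. The squared norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. These rows therefore form a matrix of squared norm at most $4$, and
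\begin{equation}\label{short}
Y_2^T\Sigma Y_2\preceq6I .
\end{equation}

\emph{Step 5: comparison.} Let $V\subset\R^m$ be spanned by the left singular vectors of $\Gamma_{Y_1}$ and $\Gamma_{Y_2}$ whose singular values lie outside $[\sqrt m,7\sqrt m]$. Put $b=\lfloor k/2\rfloor$. By $(*)$, for small $c_1$,
\[
\dim V\le128r\log(2M+1)\le b/2 .
\]
Let $Q$ be the orthogonal projection onto $(GV)^\perp$, and put $H=QG$. Since $H$ vanishes on $V$,
\begin{equation}\label{iso}
m\|H\|_F^2\le\|H\Gamma_{Y_l}\|_F^2\le49m\|H\|_F^2,\qquad l=1,2 .
\end{equation}
By (\ref{polar}), (\ref{long}), (\ref{iso}) and the upper bound in (\ref{weights}),
\[
\frac{r^2}{d}\,m\|H\|_F^2\le\|H\Phi Y_1\|_F^2\le\|G\Phi Y_1\|_F^2\le\kappa rN .
\]
Thus $\|H\|_F^2\le16\kappa d/r$.

Any $b$ columns of $Y_2$ span a space of $k$-sparse vectors supported in $S_2$. By the lower bound in (\ref{weights}), the corresponding $b$ columns of $G\Phi Y_2$ form a matrix whose singular values are all at least $\sqrt2$. After multiplication by $Q$, its squared Frobenius norm is at least $2(b-\dim V)\ge b$.

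Averaging over all choices of $b$ columns, and using (\ref{polar}), (\ref{short}) and (\ref{iso}), we obtain
\[
N\le\|H\Phi Y_2\|_F^2\le294\,m\|H\|_F^2 .
\]
Thus $\|H\|_F^2\ge16/294$. The two bounds on $\|H\|_F^2$ give $\kappa\ge r/(294d)$.
\end{proof}

\begin{corollary}
On the event of Theorem~\ref{hered}, $\mu(G\Phi_S)\ge c/\log^2M$ for every invertible $G$ and every $S$ with $|S|\ge Cm\log^2M$.
\end{corollary}
\begin{proof}
Take $k=\lceil C\log^2M\rceil$, with $C$ so large that Theorem~\ref{hered}(ii) gives $\kappa_k^\#(\Phi_S)>3$. If $\mu(G\Phi_S)\le1/(2k)$, then normalizing the columns and applying Gershgorin's theorem gives $\kappa_k^\#(\Phi_S)\le3$. This is a contradiction.
\end{proof}

For this frame, BP stably recovers all vectors with $cm/\log M$ nonzero entries. Yet the standard coherence condition $k<\frac12(1+1/\mu)$ certifies only $k=O(\log^2M)$. This remains true for every equivalent frame, and for every frame equivalent to a subframe with at least $Cm\log^2M$ columns.

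\section{Concluding Remarks}
We have determined, up to absolute constants, what the $\ell_1$ and $\ell_2$ nullspace properties guarantee about the restricted condition number and the minimum angle of the best equivalent frame. Even a nullspace of optimal order does not yield an RIP frame. The exact requirement is a matrix-valued nullspace property, and it can fail on every large subframe.

Three questions remain. We have not determined the worst-case order of $\kappa_k^\#$ under $\NSP_1(s)$, which lies between $\Lambda$ and $k\Lambda$. The logarithmic factors in Theorem~\ref{hered} may not be optimal. Finally, our extremal frames rely on probabilistic constructions, and explicit examples would be of interest.

\end{document}
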